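# On the Exact Law and Regime-Free Error Analysis of the Hard-Margin Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hard-margin support vector machine (SVM) trained on two Gaussian classes. For all class sizes, all dimensions $p\ge2$ and all signal strengths, we compute the exact joint law of the classifier and of its numbers of support vectors. From this law we deduce that the separability threshold and the performance formulas of Kammoun and Alouini need neither proportional growth nor a bounded signal. They hold non-asymptotically, with absolute constants, and their accuracy is governed by the predicted numbers of support vectors. In the original regime the accuracy is of the optimal order $n^{-1/2}$. In fixed dimension the deterministic description fails, and we identify the random limit that replaces it.

## I. Introduction

Precise performance formulas make it possible to compare classifiers without training them. Such formulas are usually limits, in which the sample size $n$ and the dimension $p$ grow at the same rate while the signal stays fixed. For a given data set, a limit does not say whether the formula is accurate. This matters for the hard-margin SVM, since well-separated Gaussian classes remain linearly separable at sample sizes exponential in the squared signal strength.

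For isotropic Gaussian mixtures, Kammoun and Alouini [1, Theorems 1 and 2] found the separability threshold and the limits of the margin, the bias and the alignment. They used the convex Gaussian min-max theorem (CGMT); see also [2]. Related work falls into three groups.

The first keeps the proportional regime and treats general covariances [3], non-Gaussian features [4], several classes [5] or class imbalance [6]. The second leaves that regime but gives bounds up to constants, for overparametrized SVMs [7] or for the existence of the logistic maximum likelihood estimator [8]. Sharp regime-free formulas are known for ridge regression, which has a closed form [9]. The third group computes separation and absorption probabilities exactly [10]–[13], but does not describe the maximum-margin classifier. Adams, Farnell and Story [14] ask how likely each configuration of support vectors is.

This paper strengthens the hard-margin theorems of [1] in two ways. First, we replace their limits by the exact finite-sample distribution of the classifier. This also gives the probabilities asked for in [14] in the Gaussian case. Second, we remove their growth assumptions and prove their formulas with explicit error bounds. The sample may be arbitrarily larger or smaller than the dimension, the class ratio is free, and the signal may diverge. To our knowledge both results are new. We do not treat the soft-margin SVM.

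The method combines the Kac–Rice formula with face counting for random polytopes, in the tradition of [15]. The Kac–Rice formula was applied to smooth empirical risks, at exponential precision, in [16], [17]. As in [17], we introduce extra variables that make the optimality equations Gaussian.

Section II sets up the model, Section III states the results, and Section IV specializes them. The proofs are in Section V and the Appendix.

## II. Problem formulation

Fix $p\ge2$, $\mu\ge0$, a unit vector $e\in\mathbb R^p$, and labels $y_i\in\{\pm1\}$. The class sizes are $n_+,n_-\ge1$, with $n=n_++n_-$ and $n_{\min}=\min(n_+,n_-)$. The observations $x_i\sim\mathcal N(y_i\mu e,I_p)$ are independent. A noise variance $\sigma^2$ is handled by dividing the data by $\sigma$.

Let $\mathcal S$ be the event that the classes are strictly separable by an affine hyperplane. On $\mathcal S$, the hard-margin SVM $(\hat w,\hat b)$ solves
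$$\min_{w,b}\|w\|^2\quad\text{subject to}\quad y_i(w^Tx_i+b)\ge1\ \text{ for all } i.$$
Its margin, alignment and normalized bias are
$$\hat\kappa=1/\|\hat w\|,\qquad \hat\rho=e^T\hat w/\|\hat w\|,\qquad \hat\eta=\hat b/\|\hat w\|.$$
Let $\hat k_\pm$ be the number of active constraints in class $\pm$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. The error rate on a new point of class $\pm$ is $Q(\hat\rho\mu\pm\hat\eta)$. The letters $c,C$ denote positive **absolute** constants, which may change from line to line.

## III. Main results

### A. The exact law

For integers $k_+,k_-\ge1$ put $k=k_++k_-$. Let $\lambda\in\mathbb R^k$ be uniform on the product of the probability simplices with $k_+$ and $k_-$ vertices. Set
$$\Lambda=\|\lambda\|^2,\qquad L=\frac{k_+k_-}{k}\,\Lambda\in[1,k/2],\qquad c_p=\frac{2\,(p-1)!}{2^{(p-1)/2}\,\Gamma(\frac{p-1}2)}.$$
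Given $(\kappa,\rho,\eta)$, write $r=1-\rho^2$ and $t_\pm=\kappa-\rho\mu\mp\eta$.

**Theorem 1.** *Almost surely on $\mathcal S$, $\hat k_++\hat k_-\le p+1$. Let $1\le k_\pm\le n_\pm$ and $k\le p+1$. On the event $\mathcal S\cap\{\hat k_\pm=k_\pm\}$, the triple $(\hat\kappa,\hat\rho,\hat\eta)$ has the following density on $(0,\infty)\times(-1,1)\times\mathbb R$:*
$$
2c_p\,k\,r^{\frac{p-3}2}\,\frac{(2\kappa)^{p+1-k}}{(p+1-k)!}\;J(\mu^2r)\prod_\pm\binom{n_\pm}{k_\pm}\frac{\varphi(t_\pm)^{k_\pm}Q(t_\pm)^{n_\pm-k_\pm}}{(k_\pm-1)!},\tag{1}
$$
*where*
$$J(x)=\mathbb E\left[\Lambda^{-\frac{p+1}2}e^{-2x/\Lambda}\left(1+\frac{4x(L-1)}{(p-1)\Lambda}\right)\right].$$

*Proof.* See Section V-B.

By rotational symmetry, the component of $\hat w$ orthogonal to $e$ has an independent uniform direction. So (1) determines the whole law of $(\hat w,\hat b)$. Summing and integrating (1) gives $\mathbb P(\mathcal S)$.

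### B. Phase transition and performance without growth assumptions

For $G\sim\mathcal N(0,1)$ let $\psi_j(t)=\mathbb E(G+t)_+^j$. For $m>0$ define $\bar t_\pm(m)$ by $n_\pm\psi_1(\bar t_\pm)=m$, and put
$$\bar k_\pm=n_\pm\Phi(\bar t_\pm),\qquad \bar V_\pm=n_\pm\psi_2(\bar t_\pm),\qquad \bar V=\bar V_++\bar V_-.$$
Let $m^\star$ be the solution of
$$\bar V(m)+4\mu^2m^2/p=p.\tag{2}$$
It is unique because the left side increases from $0$ to $\infty$. Stars denote values at $m^\star$, and $k^\star=k_+^\star+k_-^\star$. The predictions are
$$\rho^\star=\frac{2\mu m^\star}p,\qquad \kappa^\star=\rho^\star\mu+\frac{t_+^\star+t_-^\star}2,\qquad \eta^\star=\frac{t_-^\star-t_+^\star}2.$$
The critical dimension is
$$p_c=\min_{|\rho|<1,\ \eta\in\mathbb R}\frac{n_+\psi_2(-\rho\mu-\eta)+n_-\psi_2(-\rho\mu+\eta)}{1-\rho^2}.$$

By Lemma 9, these are the quantities of [1], evaluated at the actual values of $n_\pm/p$ and $\mu$, with $\kappa^\star=1/q_0^\star$. A reduction to one scalar equation of the type (2) appears in [6]. The definitions make sense for any real $p>0$, and the same lemma gives
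$$2\kappa^\star m^\star=p-k^\star,\qquad \operatorname{sign}\kappa^\star=\operatorname{sign}(p-p_c).\tag{3}$$

Our probability bounds use the exponent
$$R(\varepsilon,K)=\min\{\varepsilon^2K,\sqrt{\varepsilon K}\}.$$

**Theorem 2.** *Let $K_c$ be the value of $\min(k_+^\star,k_-^\star)$ at $p=p_c$. Then $K_c\ge p_c\,n_{\min}/n$. For all $n_\pm,p,\mu$ and $0<\varepsilon\le1/2$,*
$$
\begin{aligned}
p\ge(1+\varepsilon)p_c&\ \Longrightarrow\ \mathbb P(\mathcal S^c)\le Ce^{-cR(\varepsilon,K_c)},\\
p\le(1-\varepsilon)p_c&\ \Longrightarrow\ \mathbb P(\mathcal S)\le Cp_c^{3/2}e^{-cR(\varepsilon,K_c)}.
\end{aligned}
$$

*Proof.* See Section V-E.

For comparable class sizes and large $p_c$, the transition therefore occurs at $p=p_c+O(\sqrt{p_c\log p_c})$, uniformly in $n$ and $\mu$. Separability is affine invariant. Hence Theorem 2 holds for any common nonsingular covariance, with $2\mu$ the Mahalanobis distance between the means.

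To describe the classifier, put
$$K_0=\min(k_+^\star,k_-^\star),\qquad K=\min(K_0,p),\qquad \ell^\star=m^\star/K_0,$$
$$s=\min(1,\ell^\star),\qquad P=\big(1+\min(k^\star,p)\big)^{3/2}.$$

**Theorem 3.** *For $0<\varepsilon\le1$, let $\mathcal B_\varepsilon$ be the event that $\mathcal S$ occurs and at least one of the following inequalities fails:*
$$
\begin{gathered}
|\hat\kappa-\kappa^\star|+|\hat\eta-\eta^\star|+\mu|\hat\rho-\rho^\star|\le\varepsilon s,\\
|\hat\rho-\rho^\star|\le\varepsilon(1-\rho^{\star2}),\qquad |\hat k_\pm-k_\pm^\star|\le\varepsilon k_\pm^\star.
\end{gathered}\tag{4}
$$
*For all $n_\pm,p,\mu$,*
$$\mathbb P(\mathcal B_\varepsilon)\le CPe^{-cR(\varepsilon,K)}.\tag{5}$$
*If $k^\star\le(1-\gamma)p$ for some $\gamma>0$, then also*
$$\mathbb P(\mathcal B_\varepsilon)\le C\gamma^{-1/2}e^{-cR(\varepsilon,K)}+CPe^{-cR(\gamma,K)}.\tag{6}$$

*Proof.* See Sections V-C and V-D.

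The predictions are thus consistent whenever $K/\log(2+k^\star)\to\infty$. For comparable class sizes, $K\to\infty$ suffices. Lemma 9 gives the explicit bound
$$K\ge c\min\left\{n_{\min},\ p,\ \frac p\mu\sqrt{\log(3+n_{\min}/p)}\right\}.\tag{7}$$

Since $|Q'|\le1$ and $|(\log Q)'(x)|\le1+|x|$, Theorem 3 controls the error rates both additively and multiplicatively.

**Corollary 4.** *On $\mathcal S\setminus\mathcal B_\varepsilon$, the error rate of class $\pm$ differs from $Q(\rho^\star\mu\pm\eta^\star)$ by at most $\varepsilon s$, and*
$$\left|\log\frac{Q(\hat\rho\mu\pm\hat\eta)}{Q(\rho^\star\mu\pm\eta^\star)}\right|\le\varepsilon s\,\big(2+|\rho^\star\mu\pm\eta^\star|\big).$$

### C. Fixed dimension

The requirement that $K$ be large cannot be dropped. Given $k_\pm$ and $\lambda$, let $Z$ be $\chi^2_{p-1}$ with probability $1/L$ and $\chi^2_{p+1}$ otherwise. Given $k_\pm$, let $\Gamma_\pm$ be standard gamma variables of shapes $k_\pm$, independent of each other and of $(\lambda,Z)$.

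**Theorem 5.** *Fix $p$. Let $n\to\infty$ with $n/n_{\min}$ bounded and $\sqrt{2\log n}/\mu\to\vartheta\in[0,1]$. Let $(k_+-1,\,k_--1,\,p+1-k)$ be multinomial with $p-1$ trials and probabilities $(\vartheta/2,\vartheta/2,1-\vartheta)$.*

*(a) If $\vartheta<1$, then $\mathbb P(\mathcal S)\to1$, and $(\hat k_+,\hat k_-,\mu^2(1-\hat\rho^2))$ converges in law to $(k_+,k_-,\Lambda Z/4)$.*

*(b) If $\sqrt{n_+n_-}\,Q(\mu)\to\nu\in(0,\infty)$, so that $\vartheta=1$, then*
$$\mathbb P(\mathcal S)\to\mathbb P\big(\Gamma_+\Gamma_->\nu^2e^{\Lambda Z/4}\big)\in(0,1).$$

*Proof.* See Section V-F.

By (a), no deterministic sequence predicts $1-\hat\rho^2$ with vanishing relative error. By (b), there is no sharp threshold in the sample size.

## IV. Illustrations

*Proportional growth.* In the separable phase of [1], $K\asymp n$, and (3) gives $k^\star\le(1-\gamma)p$ for a fixed $\gamma>0$. Theorems 2 and 3 and the Borel–Cantelli lemma recover the hard-margin theorems of [1]. By (6), the margin, alignment, bias and error rate are all within $O_{\mathbb P}(n^{-1/2})$ of their predictions.

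This order cannot be improved in (4). Translating all data by $v$ changes $\hat\eta$ by $-v^T\hat w/\|\hat w\|$, and the grand mean is independent of the centered data. So $\hat\eta$ is conditionally Gaussian with variance $1/n$.

*Very high dimension.* If $p\ge(1+\mu)n$, then $K\ge cn_{\min}$. The first line of (4) holds with error $O_{\mathbb P}(\sqrt{\log n/n_{\min}})$ as soon as $n_{\min}\ge\log^3n$, however large $p$ is.

*Very large samples.* Let $n_+=n_-\ge p^2$, $\mu=O(\sqrt{\log n})$, $p\ge2p_c$ and $p\to\infty$. Then $K\asymp p$ and $s=O(1/\sqrt{\log n})$. Corollary 4 predicts the vanishing error rate with *relative* error $O_{\mathbb P}(\sqrt{\log p/p})$, however large $n$ is.

## V. Technical proofs

### A. Framework

The vectors $a_i=y_ix_i$ are independent $\mathcal N(\mu e,I_p)$. We use two standard tools. The first is a form of the Kac–Rice formula [18].

**Lemma 6.** *Let $A$ be a nondegenerate Gaussian vector. Let $F(A,v)\in\mathbb R^d$ be smooth, with $v$ in an open subset of $\mathbb R^d$. Suppose that $F(\cdot,v)$ is affine and surjective for every $v$, and let $f_v$ be the density of $F(A,v)$. For Borel $H\ge0$,*
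$$\mathbb E\sum_{v:\,F=0,\ \det D_vF\ne0}H(A,v)=\int f_v(0)\,\mathbb E\big[H\,|\det D_vF|\ \big|\ F(A,v)=0\big]\,dv.$$

*Proof.* Locally in $v$, split $A=(A',A'')$ with $D_{A''}F$ invertible, and solve $F=0$ as $A''=\Psi(A',v)$. For fixed $A'$, apply the area formula to $v\mapsto\Psi(A',v)$. Its Jacobian is $|\det D_vF|/|\det D_{A''}F|$. The density of $A$ divided by $|\det D_{A''}F|$ is the joint density of $(A',F)$. Integrating over $A'$ finishes the proof. ∎

The second is Gordon's comparison inequality [19], in the form given in [20]. Let $M$ be an $n\times d$ standard Gaussian matrix and $T$ a compact subset of the unit sphere of $\mathbb R^n$. With $g\sim\mathcal N(0,I_n)$ independent of $\chi_d$,
$$\mathbb P\big(M^Tu=0\text{ for some }u\in T\big)\le2\,\mathbb P\Big(\max_{u\in T}g^Tu\ge\chi_d\Big).\tag{8}$$

### B. Proof of Theorem 1

*1) Optimality equations.* Let $\theta=\hat w/\|\hat w\|$. The vector $2\hat\kappa\theta$ joins the closest points of the convex hulls of the two classes [21]. It equals $\sum\lambda_ia_i$, where $\lambda\ge0$ sums to one on each class and is supported on active constraints.

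Fix an index set $S$ with $k_\pm\ge1$ elements in class $\pm$. Consider the equations
$$\theta^Ta_i=h_{y_i}\quad(i\in S),\qquad \operatorname{Proj}_{\theta^\perp}\sum_{i\in S}\lambda_ia_i=0.\tag{9}$$
The unknowns are a unit vector $\theta$, the heights $h_\pm=\kappa\mp\eta$ with $\kappa>0$, and $\lambda$ in the product of the open simplices. Call a solution a *certificate* if its Jacobian is nonzero and $\theta^Ta_i\ge h_{y_i}$ for all $i\notin S$. By the optimality conditions, a certificate implies $\mathcal S$ and yields the SVM.

Choose a reference index in each class of $S$, and use the other $\lambda_i$ as coordinates. Let $B$ be the $(k-2)\times(p-1)$ matrix of differences between these $a_i$ and their reference points, written in an orthonormal frame of $\theta^\perp$. At a solution, the differential of the last equation in (9) is $-2\kappa\,d\theta+B^Td\lambda$. Eliminating $dh_\pm$ from the other equations leaves $B\,d\theta$. The absolute Jacobian is therefore
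$$\left|\det\begin{pmatrix}-2\kappa I_{p-1}&B^T\\B&0\end{pmatrix}\right|=(2\kappa)^{p+1-k}\det BB^T.$$

On $\mathcal S$, choose $\lambda$ with minimal support. The rows of $B$ are then independent, since a dependence could be used to shrink the support. So a certificate exists, and $k\le p+1$.

Apply Lemma 6 in local charts of the sphere. The points outside $S$ are independent of (9). Hence, almost surely, every certificate has strict inequalities outside $S$. Then $S$ is the active set, and $\lambda$ is unique because $B$ has independent rows. The total number of certificates is therefore $\mathbf 1_{\mathcal S}$ almost surely.

*2) Gaussian factors.* The equations (9) have density at zero
$$\prod_\pm\varphi(t_\pm)^{k_\pm}\cdot(2\pi\Lambda)^{-\frac{p-1}2}e^{-2\mu^2r/\Lambda}.$$
The inequalities outside $S$ have probability $\prod_\pm Q(t_\pm)^{n_\pm-k_\pm}$.

*3) The determinant.* Let $\Xi$ be the $k\times(p-1)$ matrix of the projections of the $a_i$, $i\in S$, onto $\theta^\perp$. Each row has mean $\mu_\perp$, with $\|\mu_\perp\|^2=\mu^2r$. Let the rows of $U$ be an orthonormal basis of the vectors in $\mathbb R^S$ that sum to zero on each class. The difference operator defining $B$ has Gram determinant $k_+k_-$, so
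$$\det BB^T=k_+k_-\det(U\Xi\Xi^TU^T).$$

Put $v=U\lambda$. Then $\|v\|^2=\Lambda-1/k_+-1/k_-=\Lambda(1-1/L)$. Conditionally on $\lambda^T\Xi=0$, the matrix $U\Xi$ has mean $-2v\mu_\perp^T/\Lambda$. Its columns are independent with covariance $I-vv^T/\Lambda$, which has determinant $1/L$. After whitening, the mean has rank at most one and squared norm
$$\omega=4\mu^2r(L-1)/\Lambda.$$

Rotate the mean into the first row. A Gram determinant is the product of the squared distances from each row to the span of the preceding rows. These are independent, with means $p-1+\omega,\ p-2,\dots,p+2-k$. Thus
$$\mathbb E[\det BB^T\mid(9)]=\frac{(p-1)!}{(p+1-k)!}\,\frac{k_+k_-}L\Big(1+\frac\omega{p-1}\Big).$$
This also holds for $k=2$, where $L=1$.

*4) Assembly.* Surface measure on the sphere projects to $2\pi^{(p-1)/2}\Gamma(\frac{p-1}2)^{-1}r^{(p-3)/2}d\rho$. So the contribution of $S$ to the law of $(\lambda,\rho,t_+,t_-)$ is
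$$
c_p\frac{r^{\frac{p-3}2}e^{-2\mu^2r/\Lambda}}{\Lambda^{\frac{p-1}2}}\frac{(2\kappa)^{p+1-k}}{(p+1-k)!}\frac{k_+k_-}L\Big(1+\frac\omega{p-1}\Big)\prod_\pm\varphi(t_\pm)^{k_\pm}Q(t_\pm)^{n_\pm-k_\pm}\,d\lambda\,d\rho\,dt_+dt_-\tag{10}
$$
on $\{\kappa>0\}$. The simplices have volumes $1/(k_\pm-1)!$, and $dt_+dt_-=2\,d\kappa\,d\eta$ at fixed $\rho$. Since $k_+k_-/L=k/\Lambda$, summing over $S$ gives (1). ∎

### C. Reduction to a scalar problem

Let $G_1,\dots,G_n$ be independent standard normals. For $m>0$ define $\tilde t_\pm(m)$ by
$$\sum_{y_i=\pm1}(G_i+\tilde t_\pm)_+=m.$$
Let $\tilde k_\pm(m)$ be the number of positive terms, let $\tilde V_\pm(m)$ be the sum of their squares, and put $\tilde V=\tilde V_++\tilde V_-$. These functions are nondecreasing. Moreover
$$\tilde V_\pm'=2m/\tilde k_\pm\ \text{ almost everywhere},\qquad \tilde V_\pm\ge m^2/\tilde k_\pm.\tag{11}$$

A *point* is a pair $(m,\rho)$ with $\tilde V(m)=p(1-\rho^2)$. To it we attach $k_\pm=\tilde k_\pm(m)$, $t_\pm=\tilde t_\pm(m)$ and $\Lambda=\tilde V(m)/m^2$. These determine $\kappa$, $\eta$ and $L$. We also put
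$$a=2\mu m/p,\qquad\zeta=\sqrt p\,(\rho-a).$$
The point is *admissible* if $\kappa>0$ and $k\le p+1$. In that case $m\le p$ by (11). Write $\xi=(k_+,k_-,\Lambda,\kappa,\rho,\eta)$, and let $\hat\xi$ be the corresponding vector for the SVM.

**Proposition 7.** *For every Borel set $D$,*
$$\mathbb P(\mathcal S,\ \hat\xi\in D)\le Ce^{-cp}+C\,\mathbb E\sup\left\{L\sqrt{\frac p{p+2-k}}\;e^{-\zeta^2/4}\right\}.$$
*The supremum is over admissible points with $\xi\in D$, and is zero if there are none.*

*Proof.* *1) An exact identity.* In (10), fix $\lambda$ and the sign of $\rho$, and replace $\rho$ by $m=\sqrt{pr/\Lambda}$. Then $|d\rho|=r\,dm/(|\rho|m)$. Next fix $m$ and set $G_i=m\lambda_i-t_{y_i}$ for $i\in S$. This gives
$$dG_S=k_+k_-m^{k-2}\,d\lambda\,dt_+dt_-,\qquad \prod_\pm\varphi(t_\pm)^{k_\pm}=e^{pr/2-2\kappa m+p\rho a}\prod_{i\in S}\varphi(G_i).$$

Read each factor $Q(t_{y_i})$, $i\notin S$, as the probability that $G_i+t_{y_i}\le0$. For fixed $m$, the resulting regions partition $\mathbb R^n$ as $S$ varies, and on them $t_\pm=\tilde t_\pm(m)$. Also $2\mu^2r/\Lambda=pa^2/2$ and $\omega=pa^2(L-1)$. With $\pi_j(x)=e^{-x}x^j/j!$ we obtain
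$$
\mathbb P(\mathcal S,\hat\xi\in D)=b_p\,\mathbb E\sum_{\operatorname{sign}\rho}\int\mathbf 1_D(\xi)\,\pi_{p+1-k}(2\kappa m)\,e^{-\zeta^2/2}\,\frac{1+\frac p{p-1}a^2(L-1)}L\,\frac{dm}{|\rho|m}.\tag{12}
$$
The integral runs over admissible points. By Stirling's formula, $b_p=c_p\,p^{-(p-1)/2}e^{p/2}\le Cp$. The fraction with denominator $L$ is at most $1+2a^2$.

*2) The region $|\rho|\ge1/2$, $a\le1/4$.* Here $e^{-\zeta^2/2}\le e^{-p/32}$. To bound its contribution by $Ce^{-cp}$, it suffices to show that $\mathbb E\int\pi_{p+1-k}(2\kappa m)\,dm/m\le Cp^2$ over this region.

Suppose first that $k=2$. Then $\pi_{p-1}(2\kappa m)\le2\kappa m$. For any fixed $i,j$ in opposite classes, $2\kappa\le2\mu+2m+|G_i|+|G_j|$. Since $m\le p$ and $2\mu m\le p/4$, this part contributes at most $Cp^2$.

Otherwise $2\le\tilde k_\pm(m)\le p$ in some class. Condition on the $(p+1)$-th largest value $x$ of the $G_i$ in that class, with $x=-\infty$ if $n_\pm\le p$. The values above $x$, in random order, are independent with density $\varphi/Q(x)$. This density is bounded by $\beta$, where $\beta=\varphi(x)/Q(x)$ if $x\ge0$ and $\beta=1$ otherwise.

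The variable $m$ exceeds the smallest gap $\Delta$ between these values, and $\mathbb P(\beta\Delta\le u)\le p^2u$. Also $m\le M$, where $M$ is the sum of their excesses over $x$ if $x\ge0$, and $M=p$ otherwise. The Gaussian hazard rate is increasing, so $\mathbb E\beta M\le p$. Hence $\mathbb E\log_+(M/\Delta)\le C\log p$, which is enough.

*3) The remaining region.* For fixed $G$, (11) gives $dm/(|\rho|m)=L|d\rho|/r$. Use this when $|\rho|<1/2$, and use $dm/m=da/a$ when $|\rho|\ge1/2$ and $a>1/4$. In both cases
$$\frac{dm}{L|\rho|m}\le8\,(|d\rho|+da).$$
On the branch $\rho>0$, $\rho$ decreases and $a$ is nondecreasing in $m$. So the right side equals $8|d\zeta|/\sqrt p$. As $a\le1+|\zeta|$,
$$\int(1+2a^2)\,e^{-\zeta^2/4}\frac{dm}{L|\rho|m}\le\frac C{\sqrt p}.$$
The branch $\rho<0$ satisfies the same bound, because $|\zeta|$ is no smaller there at each $m$. Insert this and $\pi_j\le C/\sqrt{j+1}$ into (12). ∎

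### D. Proof of Theorem 3

We may assume $\varepsilon\le1/4$ and $\varepsilon^2K\ge1$, and prove (4) with $C\varepsilon$ in place of $\varepsilon$. Put $\varepsilon'=\varepsilon s/\ell^\star\le\varepsilon$ and $r^\star=1-\rho^{\star2}$. By (2) and Lemma 8,
$$m^\star\ell^\star\le V^\star=pr^\star\le4m^\star\ell^\star,\qquad \mu r^\star\le2\ell^\star,\qquad \varepsilon'^2p\ge\varepsilon^2K.\tag{13}$$
For the last inequality, use $p\ge K$ if $\ell^\star\le1$, and $p\ge V^\star\ge K_0\ell^{\star2}$ otherwise.

*1) Points with small $\zeta$ are accurate.* Let $m_1=(1-\varepsilon')m^\star$ and $m_2=(1+\varepsilon')m^\star$. By Lemmas 8 and 10(b), there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-cR(\varepsilon,K)}$ on which, at both $m_1$ and $m_2$,
$$|\tilde t_\pm-\bar t_\pm|\le\varepsilon s,\qquad|\tilde k_\pm-\bar k_\pm|\le\varepsilon k_\pm^\star,\qquad|\tilde V-\bar V|\le\varepsilon'V^\star/2.$$

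Work on $\mathcal G$. Since $\bar V(m)/m$ is nondecreasing, a point with $m\ge m_2$ satisfies
$$1-\rho^2+a^2\ge(1+\varepsilon'/2)\,r^\star+(1+\varepsilon')\rho^{\star2}\ge1+\varepsilon'/2.$$
Likewise, $m\le m_1$ gives $1-\rho^2+a^2\le1-\varepsilon'/2$. Either case implies $|\rho-a|\ge\varepsilon'/6$.

So a point with $|\zeta|<\varepsilon'\sqrt p/6$ has $m_1<m<m_2$. Monotonicity and Lemma 8 then give
$$|t_\pm-t_\pm^\star|\le C\varepsilon s,\quad|k_\pm-k_\pm^\star|\le C\varepsilon k_\pm^\star,\quad|r-r^\star|\le C\varepsilon'r^\star,\quad|\rho-\rho^\star|\le2\varepsilon'.$$
It follows that $|\rho-\rho^\star|\le C\varepsilon'r^\star$. This is immediate if $r^\star\ge1/2$. Otherwise $\rho>0$, and $|\rho-\rho^\star|=|r-r^\star|/(\rho+\rho^\star)$.

By (13), $\mu|\rho-\rho^\star|\le C\varepsilon s$. Therefore the point satisfies (4) with $C\varepsilon$. It also satisfies $L\le\min(k_+,k_-)\tilde V/m^2\le C$. Let $D_\varepsilon$ be the set of $\xi$ for which one of these conclusions fails.

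*2) The weight.* At admissible points, $L\sqrt{p/(p+2-k)}\le k^{3/2}$. Let $W$ be the supremum of $k^{3/2}e^{-\zeta^2/8}$ over all admissible points. We claim that $\mathbb EW^2\le CP^2$.

The bound $W\le(p+1)^{3/2}$ is immediate, so it remains to prove $\mathbb EW^2\le Ck^{\star3}$. Points with $a>2$ have $|\zeta|\ge\sqrt p$ and contribute at most $C$. For $x\ge32$, Lemmas 8 and 10(c) show that, outside an event of probability $Ce^{-cx}$,
$$\tilde k_\pm(xm^\star)<4xk_\pm^\star.\tag{14}$$

When (14) holds, every point with $a\le2$ has $m\le xm^\star$. Indeed, if $\rho^{\star2}\ge1/2$, then $m\le3m^\star$. Otherwise (11), (13) and (14) give
$$\tilde V(xm^\star)>\frac{x\,m^{\star2}}{4K_0}\ge8m^\star\ell^\star\ge2V^\star\ge p.$$
Such points therefore have $k\le4xk^\star$. Integrating over $x$ proves the claim.

*3) Conclusion.* By step 1 and (13), the supremum in Proposition 7 for $D_\varepsilon$ is at most $W(\mathbf 1_{\mathcal G^c}+e^{-c\varepsilon^2K})$. The Cauchy–Schwarz inequality and $R(\varepsilon,K)\le p$ give
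$$\mathbb P(\mathcal S,\ \hat\xi\in D_\varepsilon)\le CPe^{-cR(\varepsilon,K)},$$
which proves (5).

For (6), apply this bound first to $D_{c\gamma}$, with $c$ small. Outside $D_{c\gamma}$ we have $L\le C$ and $k\le(1-\gamma/2)p$, so $L\sqrt{p/(p+2-k)}\le C\gamma^{-1/2}$. Now apply Proposition 7 and step 1 to $D_\varepsilon\setminus D_{c\gamma}$. ∎

### E. Proof of Theorem 2

The bound on $K_c$ follows from Lemma 9(b), since $k^\star=p_c$ at $p=p_c$.

*1) The separable side.* As in [2], [22], we condition on the signal coordinates $z=(e^Ta_i)_{i\le n}$. Let $M$ be the standard Gaussian matrix of the other $p-1$ coordinates. If the convex hulls of the classes meet, then $M^Tu=0$ for some $u$ in
$$T=\{u\ge0:\ \|u\|=1,\ u^Ty=u^Tz=0\}.$$
Let $(\rho,\eta)$ be the prediction at $p=p_c$. For $u\in T$,
$$g^Tu=r^{-1/2}u^T(\sqrt r\,g-\rho z-\eta y)\le r^{-1/2}\big\|(\sqrt r\,g-\rho z-\eta y)_+\big\|=:\sqrt Y.$$
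Unconditionally, the coordinates of $\sqrt r\,g-\rho z-\eta y$ are independent $\mathcal N(-\rho\mu-y_i\eta,1)$. So $\mathbb EY=p_c$, and Lemma 10(a) gives $\mathbb P(Y>(1+\varepsilon/4)p_c)\le Ce^{-cR(\varepsilon,K_c)}$.

If $p\ge(1+\varepsilon)p_c$, then $\mathbb P(\chi^2_{p-1}\le(1+\varepsilon/4)p_c)\le Ce^{-c\varepsilon^2p}$. The first bound now follows from (8).

*2) The nonseparable side.* Adding noise coordinates preserves separability. We may therefore take $p=\lfloor(1-\varepsilon)p_c\rfloor\ge p_c/3$. Let $m_c$ solve (2) at $p_c$. Since $\bar V(m)/m$ is nondecreasing, $m^\star\ge m_cp/p_c$. Lemma 8 then gives $K\ge K_c/3$.

By (3), $\kappa^\star<0$. In the definition of $p_c$, take $\rho=\rho^\star$. Choose $\eta$ so that the argument of $\psi_2$ is $t^\star+2|\kappa^\star|$ in a class attaining $K_0$, and $t^\star$ in the other class. In the first class, $(\log\psi_2)'\le2/\ell^\star$ to the right of $t^\star$, by Lemma 8. Hence $p_c\le p\,e^{4|\kappa^\star|/\ell^\star}$, and so $\kappa^\star\le-\varepsilon s/4$.

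Since $\hat\kappa>0$ on $\mathcal S$, we have $\mathcal S\subset\mathcal B_{\varepsilon/4}$. Apply (5). ∎

### F. Proof of Theorem 5

Substitute $Z=4\mu^2r/\Lambda$ in (10). The factor
$$\frac1L\Big(1+\frac\omega{p-1}\Big)=\frac1L+\Big(1-\frac1L\Big)\frac Z{p-1}$$
turns the $\chi^2_{p-1}$ density into the mixture defined in Section III-C. Let $T_\pm$ be the $k_\pm$-th smallest of $n_\pm$ standard normals, independent of each other and of $(\lambda,Z)$.

Sum over the sets $S$ with given $k_\pm$. For each sign of $\rho$, the measure (10) becomes the law of $(\lambda,Z,T_+,T_-)$ multiplied by
$$
\frac{(p-1)!}{(k_+-1)!\,(k_--1)!\,(p+1-k)!}\Big(\frac\kappa\mu\Big)^{p+1-k}\prod_\pm\Big(\frac{\varphi(T_\pm)}{2\mu\Phi(T_\pm)}\Big)^{k_\pm-1}\frac{\mathbf 1\{r<1,\ \kappa>0\}}{|\rho|}.\tag{15}
$$
Here $r=\Lambda Z/(4\mu^2)$ and $2\kappa=2\rho\mu+T_++T_-$.

By standard facts on normal order statistics, $T_\pm/\sqrt{2\log n}\to-1$ in every $L^q$, and $n_\pm\Phi(T_\pm)\to\Gamma_\pm$ in law. Also $\varphi(t)/\Phi(t)\le1+|t|$, and $\varphi(t)/\Phi(t)\sim|t|$ as $t\to-\infty$.

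The region $r\ge1/2$ is negligible. There $Z\ge\mu^2$, the density of $Z$ is exponentially small, and $1/|\rho|$ is integrable in $r$. On $r<1/2$ the weights (15) are uniformly integrable. The branch $\rho<0$ requires $T_++T_->0$, so it is negligible too.

On the remaining branch, in probability,
$$\rho\to1,\qquad\kappa/\mu\to1-\vartheta,\qquad\frac{\varphi(T_\pm)}{2\mu\Phi(T_\pm)}\to\frac\vartheta2.$$
If $\vartheta<1$, then (15) tends to the multinomial probabilities. These sum to one, which proves (a).

In case (b), only $k=p+1$ survives. The numbers $n_\pm Q(\mu)$ stay bounded away from $0$ and $\infty$. Mills' ratio therefore gives $\mu(T_\pm+\mu)=\log(\Phi(T_\pm)/Q(\mu))+o_{\mathbb P}(1)$. Since $2\mu^2(1-\rho)\to\Lambda Z/4$,
$$2\mu\kappa\to\log(\Gamma_+\Gamma_-/\nu^2)-\Lambda Z/4\quad\text{in law}.$$
The limit has no atom at zero and takes both signs with positive probability. This proves (b). ∎

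### G. Comparison with the CGMT analysis

The CGMT compares optimal values, and locates the minimizer through a gap between two such values. With a quadratic gap, an error of order $n^{-1/2}$ in the value gives only $n^{-1/4}$ for the minimizer. Identity (12) describes the minimizer itself. Its stability reduces to the monotonicity of $\bar V(m)/m$, which holds for all parameter values. This is the source of both the optimal rate and the absolute constants.

## VI. Conclusion

For isotropic Gaussian classes, the hard-margin SVM has an explicit law at every sample size. The formulas of [1] describe it whenever each class has enough predicted support vectors, whatever the relation between sample size, dimension and signal. In fixed dimension they give way to explicit random limits. Theorems 1, 3 and 5 use isotropy, and we make no claim about the classifier under a general covariance.

## Appendix: Technical lemmas

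Write $\ell(t)=\psi_1(t)/\Phi(t)$, so that $\ell(\bar t_\pm)=m/\bar k_\pm$.

**Lemma 8.** *The function $\ell$ is nondecreasing, and $(\log\psi_2)'\le2/\ell$. In each class,*
$$\bar t'=\frac1{\bar k},\qquad\frac{m^2}{\bar k}\le\bar V\le\frac{2m^2}{\bar k},\qquad0\le\frac{d\log\bar k}{d\log m}\le1,\qquad1\le\frac{d\log\bar V}{d\log m}\le2.$$

*Proof.* We have $\psi_1'=\Phi$ and $\psi_2'=2\psi_1$. Both $\psi_1$ and $\psi_2$ are convolutions of log-concave functions, hence log-concave. Therefore $\ell$ is nondecreasing, $\varphi\psi_1\le\Phi^2$, and $\Phi\psi_2\le2\psi_1^2$. The Cauchy–Schwarz inequality gives $\psi_1^2\le\Phi\psi_2$. The two logarithmic derivatives equal $\varphi\psi_1/\Phi^2$ and $2\psi_1^2/(\Phi\psi_2)$, and all claims follow. ∎

**Lemma 9.** *(a) The function*
$$(\rho,\eta)\mapsto\Big(\sum_\pm n_\pm\psi_2(\kappa^\star-\rho\mu\mp\eta)\Big)^{1/2}-\sqrt{p(1-\rho^2)}$$
*has minimum zero, attained at $(\rho^\star,\eta^\star)$. This is the characterization in [1, Theorem 2]. Moreover, (3) holds.*

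*(b) We have $K_0\ge k^\star n_{\min}/n$, and (7) holds.*

*Proof.* (a) The first term is an $L^2$ norm of nonnegative convex functions, so the function is convex. It vanishes at $(\rho^\star,\eta^\star)$ by (2). Its $\eta$-derivative vanishes there because both classes have the same $m^\star$. Its $\rho$-derivative is $-2\mu m^\star/\sqrt{V^\star}+\rho^\star\sqrt{p/r^\star}=0$.

Consequently $p=d(\kappa^\star)$, where
$$d(\kappa)=\min_{\rho,\eta}\frac{\sum_\pm n_\pm\psi_2(\kappa-\rho\mu\mp\eta)}{1-\rho^2}.$$
This minimum is attained, so $d$ is strictly increasing. Since $d(0)=p_c$, the second part of (3) follows. The first part follows from (2) and the identity $\psi_2=t\psi_1+\Phi$.

(b) Suppose $n_+\le n_-$. Then $t_+^\star\ge t_-^\star$. Monotonicity of $\Phi$ gives $k_+^\star\ge k^\star n_+/n$, and monotonicity of $\ell$ gives $K_0=k_+^\star$.

If $\ell^\star\ge1$, then $t_+^\star>0$ because $\ell(0)<1$, and so $K_0\ge n_+/2$. If $K_0\ge p$, then (7) is trivial.

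In the remaining case $\ell^\star<1$ and $\Phi(t_+^\star)\le p/n_+$. The bound $\ell(t)\le1/|t|$ for $t<0$ gives $\ell^\star\le C/\sqrt{\log(3+n_+/p)}$. By (2), either $V^\star\ge p/2$ or $m^\star\ge p/(3\mu)$. In the first case $K_0\ge V^\star/4\ge p/8$. In the second, use $K_0=m^\star/\ell^\star$. ∎

**Lemma 10.** *Consider one class, of size $N$, and fix $m>0$. Put $t=\bar t(m)$, $k=\bar k(m)$, $V=\bar V(m)$, $\ell=m/k$, $s_0=\min(1,\ell)$ and $U_i=(G_i+t)_+$. For $0<\varepsilon\le1$, each of (a) and (b) holds with probability at least $1-Ce^{-cR(\varepsilon,k)}$.*

*(a)* $\ \big|\sum\mathbf 1_{U_i>0}-k\big|\le\varepsilon k,\quad\big|\sum U_i-m\big|\le\varepsilon s_0k,\quad\big|\sum U_i^2-V\big|\le\varepsilon s_0m\le\varepsilon V.$

*(b)* $\ |\tilde k(m)-k|\le\varepsilon k,\quad|\tilde t(m)-t|\le\varepsilon s_0,\quad|\tilde V(m)-V|\le\varepsilon s_0m.$

*(c) For $j\ge4k$, $\ \mathbb P(\tilde k(m)\ge j)\le Ce^{-cj}$.*

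*Proof.* (a) We may assume that $\varepsilon^2k$ exceeds a large constant. Put $X_i=U_i/\ell$. By log-concavity of $\psi_1$,
$$\mathbb P(X_i>x)\le\psi_1\big(t-(x-1)\ell\big)/\ell\le\Phi(t)\,e^{1-x}.$$
Bernstein's inequality shows that $\sum\mathbf 1_{X_i>0}$ and $\sum X_i$ are within $\varepsilon k$ of $k$, except with probability $Ce^{-c\varepsilon^2k}$.

For the squares, let $u=\sqrt{\varepsilon k}$ and $Y_i=\min(X_i,u)^2\le uX_i$. For $|\tau|\le1/(2u)$,
$$\mathbb Ee^{\tau Y_i}\le1+\tau\mathbb EY_i+\tau^2\,\mathbb E\big[X_i^4e^{X_i/2}\big]\le\exp\big(\tau\mathbb EY_i+C\tau^2\Phi(t)\big).$$
So $\sum Y_i$ is within $\varepsilon k/2$ of its mean, except with probability $2e^{-cR(\varepsilon,k)}$. Since $k\le u^4$, both $\mathbb P(\max X_i>u)$ and $\sum\mathbb E(X_i^2-Y_i)$ are at most $Ce^{-u/2}$. This proves (a) when $\ell\le1$.

If $\ell>1$, then $t>0$ and $k\ge N/2$. As functions of $G$, the sum $\sum U_i$ is $\sqrt N$-Lipschitz and $\|U\|$ is $1$-Lipschitz. Gaussian concentration gives $|\sum U_i-m|\le\varepsilon k$ and $|\|U\|-\sqrt V|\le\varepsilon\sqrt k/5$, except with probability $Ce^{-c\varepsilon^2k}$. Since $k\le V\le2m^2/k$, (a) follows.

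(b) Put $\delta=\varepsilon/4$. Suppose $|t'-t|\le\delta s_0$. By convexity and log-concavity, $\psi_1(t')/\psi_1(t)\in[1-\delta,e^\delta]$. By Lemma 8, the corresponding ratios for $\Phi$ and $\ell$ lie in the same interval.

Thus, at $t'=t\pm\delta s_0$, the mean $N\psi_1(t')$ differs from $m$ by at least $\frac34\delta s_0k$. The mean $N\psi_2(t')$ differs from $V$ by at most $3\delta s_0m$. Apply (a) at these two values with tolerance $\delta/10$. Then $\tilde t(m)$ lies between them, and monotonicity gives the other two bounds.

(c) We may assume $j\le N$. Choose $t'$ with $N\Phi(t')=j/2\ge2k$. Then $N\psi_1(t')\ge2m$, because $\ell$ is nondecreasing. By the Bernstein bounds in (a), except with probability $Ce^{-cj}$, we have $\sum(G_i+t')_+>m$ with fewer than $j$ positive terms. In that case $\tilde t(m)<t'$ and $\tilde k(m)<j$. ∎
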